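# A Corrected Suboptimality Bound for Parallel Constraint-Tightening MPC, with a Short Primal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Ferranti and Keviczky, which bounds the cost of a model predictive control (MPC) solution obtained by time splitting and constraint tightening. The theorem cannot be proved at full strength: a scalar example satisfies its hypotheses and violates its upper bound. We prove a corrected bound using only convexity and the Cauchy–Schwarz inequality. We assume that the origin satisfies the constraints, that a trajectory strictly feasible for the tightened constraints is available, and that the solver meets the prescribed tolerances without exceeding the tightened optimal cost. Under these assumptions, we also recover the original inequality, with its original constants, in three explicit parameter regimes. In particular, it holds once any admissible positive tolerances have been scaled down enough.

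## I. Introduction

When an MPC problem is split along its horizon and solved inexactly, the *local* states of the subproblems obey the dynamics only approximately. Applying the computed inputs to the model produces a different state sequence, the *consolidated* prediction. The main result of Ferranti and Keviczky [1, Theorem 2] compares its cost $\mathbf V_\gamma$ with the optimal cost $\mathcal V^*$:

$$
\mathcal V^*\le \mathbf V_\gamma\le \mathcal V^*+\mathcal B,\qquad \mathcal B:=2\sum_{t=0}^N\mathcal R_t\sqrt{p_t}\,\bar\gamma_t. \tag{1}
$$

Here $p_t$ counts the constraints of stage $t$, $\bar\gamma_t$ measures their tightening, and $\mathcal R_t$ is computed from a Slater vector.

**Contribution.** Our aim is a simpler proof of (1). This aim cannot be met in full, because the upper bound is false under the hypotheses of [1] (Proposition 1). The argument in [1, Appendix IV] estimates the cost of the local states and omits the change caused by consolidation.

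We prove two results in its place. Both assume constraints that contain the origin, a strictly feasible trajectory, admissible tolerances, and the solver accuracy of Definition 1.

- Theorem 1 gives the lower bound and a corrected upper bound, for every penalty parameter and all admissible tolerances.
- Theorem 2 gives (1) itself under any one of three further conditions on the design parameters.

The proof of Theorem 1 consists of one error recursion, one convex combination, and one quadratic estimate. It needs no optimal multipliers, no multiplier bounds such as [1, Lemmas 1 and 3], and no strong duality.

**Related work.** Time splitting is due to [2]. The tightening scheme and the error recursion in our Lemma 1 come from [1], which builds on [3] and on the multiplier bound of [4]. The cost of tightening is also estimated through multipliers in [5]. In contrast to these dual estimates, we move the optimizer toward a Slater point. That device is classical in the theory of error bounds [6]; see also [7]. Relaxed dynamics and tightening are combined again in [8], to obtain recursive feasibility in distributed MPC. We know of no other proof or earlier correction of (1).

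**Outline.** Section II states the problem, and Section III its tightened form. Section IV treats feasibility and Section V suboptimality. Section VI gives the counterexample, and Section VII concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and for the matrix norms they induce. Vector inequalities and $|C|$ are entrywise, and $\mathbf 1$ is a vector of ones. Numbered items of [1] refer to its arXiv version.

## II. Problem Formulation

Let $N\ge1$, $x_t\in\mathbb R^n$, and $u_t\in\mathbb R^m$. Put $y_t:=(x_t,u_t)$ for $t<N$ and $y_N:=x_N$. The stage costs and constraint functions are

$$
\ell_t(y_t):=\tfrac12\big(x_t^TQ_tx_t+u_t^TRu_t\big),\qquad h_t(y_t):=C_tx_t+D_tu_t+g_t\in\mathbb R^{p_t},
$$

with $p_t\ge1$ and no input terms at $t=N$. The weights are $R\succ0$, $Q_t=Q\succeq0$ for $t<N$, and $Q_N=P_N\succ0$. The inequality $h_N\le0$ describes the terminal set $\mathcal X_N$.

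A *trajectory* is a sequence $y$ with $x_0=x_{\rm init}$ and $x_{t+1}=Ax_t+Bu_t$. With $J(y):=\sum_{t=0}^N\ell_t(y_t)$, the MPC problem is

$$
\mathcal V^*:=\min\{J(y):\ y\text{ is a trajectory},\ h_t(y_t)\le0\text{ for all }t\}. \tag{2}
$$

**Assumption 1.** For all $t$ we have $g_t\le0$, and a trajectory $\tilde y$ with $h_t(\tilde y_t)<0$ for all $t$ is given.

Since $R\succ0$, Problem (2) then has a minimizer $y^*$.

*Remark 1.* Lemma 1 of [1] asks only for a separate Slater vector at each stage. We require these vectors to form a trajectory, as the shifted predictions in [1, Lemma 4] do.

### A. Parallelization

Stages $t-1$ and $t$ share a consensus variable $z_t\in\mathbb R^n$. For $t=1,\dots,N$, their residuals are

$$
a_t:=Ax_{t-1}+Bu_{t-1}-z_t,\qquad b_t:=z_t-x_t.
$$

Given a penalty parameter $\rho>0$, the subproblem costs add up to $J(y)+\Phi$, where

$$
\Phi:=\frac\rho2\sum_{t=1}^N\big(\|a_t\|^2+\|b_t\|^2\big).
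$$

This is the penalty described in [1, Remark 1]. The factor $\frac12$ in our terminal cost follows the subproblem cost $\mathbf V_N$ of [1].

### B. Terminology

We call $J(y)+\Phi$ the *local cost* of $(y,z)$. The *consolidated prediction* $\bar y$ is the trajectory with the same inputs as $y$. Its states are $\bar x_t$, and its cost is $\mathbf V_\gamma:=J(\bar y)$.

## III. Subproblem Reformulation

### A. Relaxation and tightening

Choose tolerances $\epsilon_0,\dots,\epsilon_N\ge0$ and $\epsilon_{z_1},\dots,\epsilon_{z_N}>0$. Following [1], put $c_t:=\|C_t\|_\infty$ and

$$
\alpha_t:=2\sum_{j=0}^{t-1}\|A^j\|_\infty\,\epsilon_{z_{t-j}},\qquad \gamma_t:=\alpha_t|C_t|\mathbf 1+\epsilon_t\mathbf 1,\qquad \bar\gamma_t:=c_t\alpha_t+\epsilon_t.
$$

Thus $0\le\gamma_t\le\bar\gamma_t\mathbf 1$. We read the matrix norm in [1, (24)] as $\|\cdot\|_\infty$, because the residuals are bounded entrywise.

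Together, the tightened subproblems [1, (25)] read

$$
\begin{aligned}
\min_{y,z}\ \ &J(y)+\Phi\\
\text{s.t. }\ &x_0=x_{\rm init},\quad h_t(y_t)+\gamma_t\le0 &&(0\le t\le N),\\
&\|a_t\|_\infty\le\epsilon_{z_t}-\epsilon_{t-1},\quad \|b_t\|_\infty\le\epsilon_{z_t}-\epsilon_t &&(1\le t\le N).
\end{aligned}\tag{3}
$$

**Assumption 2.** The tolerances are *admissible*. That is, with $\epsilon_{z_0}=\epsilon_{z_{N+1}}:=\infty$, every stage satisfies

$$
\sigma_t:=\min_j\,[-h_t(\tilde y_t)-\gamma_t]_j>0,\qquad \omega_t:=\min\{\epsilon_{z_t},\epsilon_{z_{t+1}}\}-\epsilon_t>0.
$$

This says that the vector $\Gamma_{\alpha_t}$ of [1, Lemma 3] is positive. Its smallest entry is $\min\{\sigma_t,2\rho\omega_t\}$.

**Definition 1.** An *accepted solution* is a pair $(y,z)$ with $x_0=x_{\rm init}$ whose local cost is at most the optimal value of (3), and which satisfies, at every stage,

$$
h_t(y_t)+\alpha_t|C_t|\mathbf 1\le0,\qquad \|a_t\|_\infty\le\epsilon_{z_t},\qquad \|b_t\|_\infty\le\epsilon_{z_t}. \tag{4}
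$$

*Remark 2.* Condition (4) lets stage $t$ violate its constraints in (3) by $\epsilon_t$. Exact minimizers of (3) are accepted. So is any output with the accuracy that [1] attributes to its solver in [1, (16) and Section IV-B], since the separate optimal values of the subproblems sum to at most that of (3). Our bounds do not depend on the solver, and we make no claim about its convergence.

### B. The constants of the original bound

Let $d_t$ be any real number such that

$$
d_t\le\ell_t(y_t)\quad\text{whenever }h_t(y_t)\le0\ \ (\text{and }x_0=x_{\rm init}\text{ if }t=0). \tag{5}
$$

The constants in (1) are

$$
\Delta_t:=\ell_t(\tilde y_t)-d_t\ge0,\qquad \mathcal R_t:=\frac{\Delta_t}{\min\{\sigma_t,\,2\rho\omega_t\}}. \tag{6}
$$

In [1], $d_t$ is the dual function of the untightened subproblem at some $\tilde\mu_t\ge0$. Every finite value of this kind satisfies (5). Indeed, the Lagrangian at a feasible $y_t$ with zero residuals is at most $\ell_t(y_t)$.

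## IV. Feasibility of the Consolidated Prediction

The tightening by $\alpha_t$ absorbs the difference between the local and consolidated states.

**Lemma 1.** *The consolidated prediction of an accepted solution is feasible for (2). Hence $\mathcal V^*\le\mathbf V_\gamma$.*

*Proof:* See Appendix I.

## V. Suboptimality Guarantees

We first bound the local cost. Define

$$
\theta:=\max_t\frac{\bar\gamma_t}{\bar\gamma_t+\sigma_t}\in[0,1).
$$

**Lemma 2.** *Under Assumptions 1 and 2, Problem (3) is feasible, and its optimal value is at most $(1-\theta)\mathcal V^*+\theta J(\tilde y)$.*

*Proof:* See Appendix II.

To pass to the consolidated cost, let $\ell_{\min}:=\min\{\ell_0(x_{\rm init},u):h_0(x_{\rm init},u)\le0\}$ and

$$
\Delta:=J(\tilde y)-\ell_{\min},\qquad \kappa:=2\sum_{t=1}^N\sum_{j=0}^{t-1}\|Q_t^{1/2}A^j\|^2,\qquad E:=n\kappa\sum_{t=1}^N\epsilon_{z_t}^2.
$$

Neither $\Delta$ nor $\kappa$ depends on $\rho$ or on the tolerances.

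**Theorem 1.** *Under Assumptions 1 and 2, every accepted solution satisfies*

$$
\mathcal V^*\le\mathbf V_\gamma\le\mathcal V^*+\mathcal E,\qquad \mathcal E:=\theta\Delta+\min\Big\{\frac{\kappa\Delta}{\rho},\ 2\sqrt{\Delta E}+E\Big\}. \tag{7}
$$

*Proof:* See Appendix III.

The first term of $\mathcal E$ accounts for tightening, and the second for consolidation. Inequality (1) follows whenever $\mathcal E\le\mathcal B$. To compare the two, put

$$
\beta:=\min_t\frac{\sqrt{p_t}\,\bar\gamma_t}{\omega_t},\qquad M:=\Delta\max_t\frac{\bar\gamma_t}{\sigma_t}+2\sqrt{\Delta E}+E.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the $d_t$ satisfy (5). Then every accepted solution satisfies (1) in each of the following cases.*

*(a) $\beta\ge\kappa+\rho\theta$.*

*(b) The tolerances are $\tau$ times a fixed admissible choice with all $\epsilon_t>0$, where*

$$
0<\tau\le\min\Big\{1,\frac{\beta\Delta}{\rho M}\Big\}
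$$

*and $\beta$, $M$ are evaluated at the fixed choice. If $\Delta=0$, any $\tau\in(0,1]$ is allowed.*

*(c) $\Delta_t\ge\Delta$ for all $t$, and $c_N\Delta_N\ge\kappa\Delta$.*

*Proof:* See Appendix IV.

*Remark 3.* Cases (a) and (b) place no further restriction on the plant or on $\tilde\mu_t$. Case (a) holds, for example, if $\epsilon_t\ge(\kappa+\rho)\omega_t$ for all $t$. Case (b) is compatible with the selection rules [1, (26)–(27)], which remain satisfied when all tolerances are scaled down. Case (c) allows every $\rho$ and all admissible tolerances. When $c_N>0$, it can be enforced by lowering the $d_t$.

*Remark 4.* Under the scaling in (b), Appendix IV shows that $\mathcal E\le\tau M$ and $\mathcal B\ge\beta\Delta/\rho$. Thus (7) certifies that $\mathbf V_\gamma\to\mathcal V^*$ as $\tau\to0$, whereas (1) does not when $\Delta>0$.

*Remark 5.* The estimate in [1, Appendix IV] concerns the optimal values $\mathbf V^*_{\gamma_t}$ of the subproblems solved separately, each with its own copies of the consensus variables. For these values, none of (a)–(c) is needed. Apply the construction of Appendix II to stage $t$ alone, with weight $\theta_t:=\bar\gamma_t/(\bar\gamma_t+\sigma_t)$. By (5) and (6),

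$$
\mathbf V^*_{\gamma_t}\le(1-\theta_t)\ell_t(y_t^*)+\theta_t\ell_t(\tilde y_t)\le\ell_t(y_t^*)+\theta_t\Delta_t\le\ell_t(y_t^*)+\mathcal R_t\bar\gamma_t.
$$

Hence $\sum_t\mathbf V^*_{\gamma_t}\le\mathcal V^*+\sum_t\mathcal R_t\bar\gamma_t$, without the factors $2\sqrt{p_t}$. Here the Slater vectors need not form a trajectory.

## VI. Evaluation

We now show that Theorem 2 cannot hold without some additional condition. Take $n=m=N=1$ and

$$
A=\tfrac1{200},\quad B=1,\quad Q=2-A^2,\quad R=P_N=2,\quad x_{\rm init}=200.
$$

The constraints are $\pm u_0/100-1\le0$ and $\pm x_1/100-1\le0$. Thus $x_{\rm init}$ lies outside $\mathcal X_N=[-100,100]$. Choose

$$
\rho=2,\qquad \epsilon_{z_1}=\tfrac12,\qquad \epsilon_0=\epsilon_1=\tfrac1{100}.
$$

Use the Slater trajectory $\tilde u_0=-\frac12$, $\tilde x_1=\frac12$, and take $\tilde\mu_0=\tilde\mu_1=0$.

**Proposition 1.** *These data satisfy Assumptions 1 and 2 above. They also satisfy Assumptions 1 and 2, Lemma 3, and rules (26)–(27) of [1]. The only accepted solution is the exact minimizer of (3), and it gives*

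$$
\mathbf V_\gamma-\mathcal V^*=\tfrac18,\qquad \mathcal B<0.023.
$$

*Hence the upper bound in (1) fails.*

*Proof:* See Appendix V.

*Remark 6.* The failure persists under the following alternative readings of [1].

- If the subproblems are solved separately, then $u_0=x_1=0$. The mismatch condition [1, (22)] still holds, and $\mathbf V_\gamma-\mathcal V^*=\frac12>\mathcal B$.
- If $\mathbf V_\gamma$ denotes the local cost, then $\mathbf V_\gamma=\mathcal V^*-\frac14$, so the lower bound fails.
- If the terminal cost is $x_N^TP_Nx_N$ throughout, the computation of Appendix V gives $u_0=-\frac27$ and $\mathbf V_\gamma-\mathcal V^*=\frac{64}{147}$, while $\mathcal B<0.04$.

## VII. Conclusions

The suboptimality theorem of [1] omits the cost of consolidation and is false as stated. Under Assumptions 1 and 2, a short primal argument gives a corrected bound for every accepted solution. The original inequality follows under any of the three conditions of Theorem 2. We have not re-examined the closed-loop results of [1]. Where they use (1), they need (7) or an additional condition such as those of Theorem 2.

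## Appendix I. Proof of Lemma 1

Put $r_t:=a_t+b_t=Ax_{t-1}+Bu_{t-1}-x_t$ and $e_t:=\bar x_t-x_t$. Then $e_0=0$ and $e_t=Ae_{t-1}+r_t$, so

$$
e_t=\sum_{j=0}^{t-1}A^jr_{t-j}. \tag{8}
$$

By (4), $\|r_t\|_\infty\le2\epsilon_{z_t}$, and hence $\|e_t\|_\infty\le\alpha_t$. Using (4) again,

$$
h_t(\bar y_t)=h_t(y_t)+C_te_t\le h_t(y_t)+\alpha_t|C_t|\mathbf 1\le0.\qquad\blacksquare
$$

## Appendix II. Proof of Lemma 2

The sequence $y^\theta:=(1-\theta)y^*+\theta\tilde y$ is a trajectory, so the choice $z_t=x_t^\theta$ makes all residuals zero. The residual constraints of (3) then hold because $\omega_t>0$. Since $h_t$ is affine,

$$
h_t(y_t^\theta)+\gamma_t\le(1-\theta)\gamma_t+\theta\big(h_t(\tilde y_t)+\gamma_t\big)\le\big((1-\theta)\bar\gamma_t-\theta\sigma_t\big)\mathbf 1\le0.
$$

This point is therefore feasible for (3). By convexity, its cost is $J(y^\theta)\le(1-\theta)\mathcal V^*+\theta J(\tilde y)$. $\blacksquare$

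## Appendix III. Proof of Theorem 1

The lower bound is Lemma 1. For the upper bound, put

$$
X:=\tfrac12\sum_{t=1}^Nx_t^TQ_tx_t,\qquad Y:=\tfrac12\sum_{t=1}^Ne_t^TQ_te_t.
$$

We have $\ell_{\min}\le\mathcal V^*\le J(\tilde y)$. Also $J(y)\ge\ell_{\min}+X$, because $h_0(y_0)\le0$. Lemma 2 and Definition 1 therefore give

$$
J(y)+\Phi\le\mathcal V^*+\theta\Delta,\qquad X+\Phi\le\Delta. \tag{9}
$$

The sequences $y$ and $\bar y$ share their inputs and initial state. Expanding the squares and applying Cauchy–Schwarz,

$$
\mathbf V_\gamma\le J(y)+2\sqrt{XY}+Y. \tag{10}
$$

Cauchy–Schwarz in (8) gives $Y\le\frac\kappa4\sum_t\|r_t\|^2$. Moreover, $\|r_t\|^2$ is at most $4n\epsilon_{z_t}^2$ and at most $2\|a_t\|^2+2\|b_t\|^2$. Hence $Y\le E$ and $Y\le\kappa\Phi/\rho$.

The first of these bounds, with $X\le\Delta$, gives $2\sqrt{XY}+Y\le2\sqrt{\Delta E}+E$. The second gives

$$
2\sqrt{XY}+Y\le2\sqrt{\tfrac\kappa\rho X\cdot\Phi}+\tfrac\kappa\rho\Phi\le\Phi+\tfrac\kappa\rho(X+\Phi)\le\Phi+\tfrac\kappa\rho\Delta.
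$$

Substituting each estimate into (10) and using (9) proves (7). $\blacksquare$

## Appendix IV. Proof of Theorem 2

By Theorem 1, it suffices to show that $\mathcal E\le\mathcal B$. Condition (5) gives $d_0\le\ell_{\min}$. For $t\ge1$ it gives $d_t\le\ell_t(0)=0$, because $g_t\le0$. Thus $\sum_t\Delta_t\ge\Delta$, and (6) yields

$$
\mathcal B\ge\sum_t\frac{\Delta_t\sqrt{p_t}\,\bar\gamma_t}{\rho\,\omega_t}\ge\frac{\beta\Delta}{\rho}.
$$

(a) Here $\mathcal E\le(\theta+\kappa/\rho)\Delta\le\beta\Delta/\rho$.

(b) Scaling multiplies $\gamma_t$, $\bar\gamma_t$, $\omega_t$, and $\sqrt E$ by $\tau\le1$, and it does not decrease $\sigma_t$. So the tolerances remain admissible, $\beta$ is unchanged, and $\mathcal E\le\tau M$. If $\Delta>0$, then $\tau M\le\beta\Delta/\rho$. If $\Delta=0$, then $\mathcal E=0$.

(c) The first condition gives $\theta\Delta\le\sum_t\Delta_t\bar\gamma_t/\sigma_t\le\sum_t\mathcal R_t\bar\gamma_t$. Since $\bar\gamma_N\ge2c_N\epsilon_{z_N}\ge2c_N\omega_N$, the second gives $\kappa\Delta/\rho\le c_N\Delta_N/\rho\le\mathcal R_N\bar\gamma_N$. Adding the two, $\mathcal E\le2\sum_t\mathcal R_t\bar\gamma_t\le\mathcal B$. $\blacksquare$

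## Appendix V. Proof of Proposition 1

*Hypotheses.* The pair $(A,B)$ is controllable. The weight $P_N=2$ solves the Riccati equation $P=Q+A^2P-A^2P^2/(R+P)$, with gain $K_f=-A/2$. On $\mathcal X_N$, this gain satisfies the input constraints and contracts the state by the factor $A/2$. So Assumptions 1 and 2 of [1] hold with $\mathcal X=\mathbb R$.

The Slater trajectory has minimum slack $0.995$ at both stages. We have $c_0=0$, $c_1=0.01$, $\alpha_1=1$, and

$$
\bar\gamma_0=0.01,\quad \bar\gamma_1=0.02,\quad \sigma_0=0.985,\quad \sigma_1=0.975,\quad \omega_0=\omega_1=0.49.
$$

Thus our two assumptions hold. Rules [1, (26)–(27)] reduce to $0.5\le0.995/1.02$ and $0.01\le0.25$. Conditions (i)–(iii) of [1, Appendix III] reduce to $0<\bar\gamma_t\le0.4975$ and $0\le0.01\le0.5$.

*Costs.* Here $\ell_{\min}=\frac12Qx_{\rm init}^2$ and $Ax_{\rm init}=1$. The trajectory with input $u_0$ costs $\ell_{\min}+u_0^2+(1+u_0)^2$, so $\mathcal V^*=\ell_{\min}+\frac12$. The objective of (3) is

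$$
\ell_{\min}+(-u_0)^2+(1+u_0-z_1)^2+(z_1-x_1)^2+x_1^2.
$$

The four squared quantities sum to $1$, so the unique unconstrained minimizer makes each equal to $\frac14$:

$$
u_0=-\tfrac14,\qquad z_1=\tfrac12,\qquad x_1=\tfrac14.
$$

This point satisfies every inequality of (3) strictly. It is therefore the minimizer of (3) and the only accepted solution. All optimal inequality multipliers vanish, so the bound of [1, Lemma 3] holds. The consolidated state is $\bar x_1=\frac34$, which gives $\mathbf V_\gamma=\ell_{\min}+\frac58=\mathcal V^*+\frac18$.

*The claimed bound.* At zero multipliers, $d_0=\ell_{\min}$ and $d_1=0$. Hence $\Delta_0=\Delta_1=\frac14$. Since $2\rho\omega_t=1.96>\sigma_t$, we get $\mathcal R_t=1/(4\sigma_t)<0.26$. With $p_0=p_1=2$,

$$
\mathcal B<2\sqrt2\cdot0.26\cdot0.03<0.023.\qquad\blacksquare
$$
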